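# Selective Annotation: The Cost of a Certificate, in Labels and in Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how cheaply the cross-entropy accuracy of a labeled dataset can be certified. An annotation reveals the conditional label distribution of one sample, and this distribution obeys a known Lipschitz bound. For optimality we assume that the bound holds with a fixed slack. We give a closed formula, tight up to constant factors, for the best guarantee that any set of annotations supports. We then develop BRINE, a deterministic algorithm that certifies tolerance ζ over C classes. Its annotation count is within a constant factor of the smallest certificate for a constant fraction of ζ, even if that certificate is chosen with knowledge of all labels. The constants do not depend on the dataset, the embedding dimension or C. BRINE takes at most log₂log₂(1/ζ) + 3 log₂C + 11 rounds of annotation. Conversely, for small ζ and unrestricted dimension, every deterministic algorithm with such a guarantee needs log₂log₂(1/ζ) + Ω(log C) − O(1) rounds in the worst case.

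**Key Words and Phrases:** Selective annotation, Certified accuracy, Instance optimality, Round complexity

## 1 Introduction

Selective annotation sends a few samples of a dataset to human experts and labels the rest automatically, with a guarantee on the result. Wu, Liu, Chen and Fan [14] measure accuracy by normalized cross-entropy and assume that the conditional label distribution is Lipschitz. Their system SALT places a ball around each annotated sample and requests new batches until the balls cover the dataset.

In this setting, the radius that an annotation certifies depends on the label it returns. Hence one cannot tell how densely a region must be annotated before annotating it. A small batch forces another visit to the annotators, and a large one may waste their work.

**The cost of a certificate.** *How many rounds does it take to certify a dataset with essentially the fewest annotations that could certify it?* There are three obstacles to an answer.

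- *The optimum is unknown.* A cover is one sufficient condition. Other arguments could extract more from the same annotations.
- *Local worst cases must be compatible.* A lower bound needs label distributions that are bad at many samples at once, yet remain Lipschitz.
- *Waste can accumulate.* Choosing each batch well does not suffice, since the number of batches is unbounded.

**BRINE.** We show that the best possible guarantee is, up to constants, a clustering cost whose weights depend on the labels. BRINE (Batched Refinement wIth NEts) selects samples using optimistic estimates of these weights. Our contributions are as follows.

(1) *The value of a set of annotations.* We determine it for any number of classes, assuming slack in the Lipschitz bound (Theorem 3). For binary labels, the certifiable radius *grows* with softmax curvature.

(2) *Instance-optimal selection.* Under the same assumption, BRINE matches the smallest certificate up to constant factors in size and in tolerance (Theorem 4). Without slack, no deterministic algorithm does (Proposition 7).

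(3) *Round complexity.* For deterministic algorithms and small ζ, the worst-case number of rounds for this guarantee is log₂log₂(1/ζ) + Θ(log C), up to an additive constant (Theorems 5 and 6). The lower bound holds even if the annotation count may be any function of the optimum.

**Organization.** Section 2 discusses prior work and Section 3 states the problem. Section 4 characterizes certificates, Section 5 presents BRINE, and Section 6 gives lower bounds. Section 7 concludes. Full proofs are in the appendices.

## 2 Related Work

**Coverage-based selection** bounds the loss on a dataset through a covering radius [13], a clustering cost [1], a mean distance [7], or adaptive balls [14]. Our work differs in two ways. (1) We prove a converse that holds on each dataset and for every method of certification. (2) We bound the total annotations against that converse, and determine the rounds needed.

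**Certified Lipschitz algorithms** are the closest in their notion of optimality. Baran et al. [4] compete with the smallest certificate for integration on an interval, within a necessary logarithmic factor. Bachoc et al. [2] and Zhao [15] give instance-dependent bounds for maximization, with upper and lower bounds that differ by a factor exponential in the dimension. We borrow the slack assumption from [2]. (1) Our objective is an average divergence of vector-valued labels. (2) Our constants are dimension-free, at the price of a constant factor in the tolerance. (3) We also count rounds.

**Prediction under logarithmic loss** is known to be hardest near the boundary of the simplex. Bilodeau et al. [5] derive minimax rates from Hellinger entropy, up to logarithms. The binary case of our local formula is this familiar Hellinger behavior, and lower bounds through a prior are classical [10]. What we add is a formula uniform in C, and a prior on Lipschitz maps that attains it on average over an arbitrary dataset.

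**Batched learning** has produced doubly logarithmic round bounds for bandit regret [8, 12]. Our first term comes from a similar square-root recurrence. The log C term has a different cause, described in Section 6.

**Facility location** supplies our selection tools. We adapt density nets [6], the descent toward dense balls of Mettu and Plaxton [11], and the per-point charging of Bădoiu et al. [3]. In our setting the costs are hidden and are revealed only through the chosen centers.

## 3 The Certified Annotation Problem

**Preliminaries.** We first fix the model.

*Datasets.* A dataset $D$ consists of $n$ points of a Euclidean space. There are $C\ge2$ classes, and $\Delta$ is their probability simplex. Unmarked norms are Euclidean.

*Labels.* Let $\mathcal L$ be the set of $\lambda$-Lipschitz maps $D\to\Delta$, where $\lambda>0$ is known. The conditional label distribution $\eta\in\mathcal L$ is unknown. It has *slack* $\gamma\in(0,1]$ if it is $(1-\gamma)\lambda$-Lipschitz. We use the metric
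$$d(x,y)=\min\{\lambda\|x-y\|,\sqrt2\}.$$
As $\Delta$ has diameter $\sqrt2$, the members of $\mathcal L$ are exactly the maps that are 1-Lipschitz for $d$.

*Annotations.* Annotating $x$ reveals $\eta(x)$. The radius in [14] uses the same information. It amounts to one hard label when labels are deterministic; single noisy votes are outside our model. A *round* submits a batch of samples and receives all the answers together.

*Accuracy.* A labeling $q:D\to\Delta$ has excess cross-entropy
$$\mathrm{gap}(q,\eta)=\frac1n\sum_{x\in D}\mathrm{KL}(\eta(x)\,\|\,q(x)).$$
Fix a tolerance $\zeta\in(0,1/2]$ and let $\epsilon=\zeta\ln C$. If the gap is at most $\epsilon$, then the normalized cross-entropy accuracy of $q$ is within $\zeta$ of that of any model trained on all labels. This is the target of [14], except that we allow any labeling as output. The converse holds when the model class can fit every member of $\mathcal L$, and our lower bounds concern that case.

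*Certificates.* The best guarantee that a set $S\subseteq D$ supports is
$$V(S)=\inf_q\ \sup\{\mathrm{gap}(q,\eta'):\eta'\in\mathcal L,\ \eta'=\eta\text{ on }S\}.$$
Let $\mathrm{OPT}(\zeta)$ be the least $|S|$ with $V(S)\le\zeta\ln C$. This set may be chosen with full knowledge of $\eta$.

**Problem.** The *certified annotation problem* is the following.

- *Input:* $D$, $C$, $\lambda$, $\zeta$, and annotation access to $\eta\in\mathcal L$.
- *Output:* A labeling $q$ with $\mathrm{gap}(q,\eta)\le\epsilon$.
- *Objective:* Use few annotations and few rounds.

An algorithm is *sound* if it solves this problem for every $\eta\in\mathcal L$. A sound deterministic algorithm can stop only when its annotated set satisfies $V(S)\le\epsilon$, since it behaves identically on all maps that agree on $S$. It therefore uses at least $\mathrm{OPT}(\zeta)$ annotations.

Throughout, $\lesssim$ and $\asymp$ hide absolute constants only.

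## 4 Accuracy Guarantees

This section derives the value of a certificate, first for one sample and then for the dataset.

**(1) The local cost.** Suppose that a label is within distance $r>0$ of a known $p\in\Delta$. Two quantities determine how badly it can be predicted.

- The *movable mass* is $M(p,r)=\max\{\|v\|_1:0\le v\le p,\ \|v\|\le r\}$.
- The *water level* $t(p,r)$ is the unique $t>0$ with $\|(t-p)_+\|=r$, where operations are coordinatewise.

The first limits how much probability can leave the current classes. The second measures how unlikely the receiving classes can be. With $u=r^2/t$, define
$$\Phi(p,r)=M\ln(1+u/M),\qquad\Phi(p,0)=0.$$

**Lemma 1:** *For $p,p'\in\Delta$, $r\ge0$ and $\theta\in[0,1]$:*

*(a) $\theta^2\Phi(p,r)\le\Phi(p,\theta r)\le\Phi(p,r)$;*

*(b) $\Phi(p',r)\le\Phi(p,r+\|p-p'\|)$;*

*(c) if $0<r\le\sqrt2$, then $\Phi(p,\theta r)\le\sqrt{2C}\,\theta\,\Phi(p,r)$ and $\Phi(p,r)\le2M\ln C\le2\ln C$.* □

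**(2) The local prediction.** Let $q(p,r)\in\Delta$ be proportional to $\max(p,t)$ if $u\le M$, and to $p+M/C$ otherwise. Set $q(p,0)=p$.

**Lemma 2:** *If $p'\in\Delta$ and $\|p'-p\|\le r$, then $\mathrm{KL}(p'\|q(p,r))\le6\Phi(p,r)$.* □

**(3) The dataset-wide value.** For nonempty $S$, let $s_x$ be a nearest sample of $S$ to $x$. The quantity
$$F(S)=\frac1n\sum_{x\in D}\Phi\big(\eta(s_x),d(x,S)\big)$$
can be computed from the annotations.

**Theorem 3:** *For every $\eta\in\mathcal L$ and nonempty $S$, we have $V(S)\le6F(S)$, as witnessed by the labeling $x\mapsto q(\eta(s_x),d(x,S))$. There is an absolute constant $c\in(0,1]$ such that, if $\eta$ has slack $\gamma$, then*
$$V(S)\ge c\gamma^2F(S).$$ □

**Proof sketch:** Lemma 2 gives the upper bound. For the lower bound, we group samples by the magnitudes of $r$, $M$ and $t$. Each group receives a random perturbation that is Lipschitz in the label and costs every predictor $\Omega(\gamma^2\Phi)$. One of eight families of well-separated groups carries a constant share of the cost, and its perturbations glue together (Appendix B). □

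**Example 1:** Apply Theorem 3 to two samples with equal labels. It shows that $\Phi(p,r)$ is, up to constants, the minimax divergence over the ball of radius $r\le\sqrt2$ around $p$. Evaluating $M$ and $t$ gives the following.

| Label $p$ | Range | $M\asymp$ | $t\asymp$ | $\Phi\asymp$ |
|---|---|---|---|---|
| $(1-\pi,\pi)$, $\pi\le1/2$ | $r\le1$ | $r$ | $\pi+r$ | $r^2/(\pi+r)$ |
| uniform on $m\le C/2$ classes | $r\le m^{-1/2}$ | $r\sqrt m$ | $r/\sqrt C$ | $r\sqrt m\ln(C/m)$ |
| uniform on all classes | $r\le C^{-1/2}$ | $r\sqrt C$ | $1/C$ | $Cr^2$ |

For one-hot labels, $F(S)/\ln C$ is the $k$-median cost of $S$ up to constants. For binary labels, the softmax curvature is $h=2\pi(1-\pi)$, and the largest radius that certifies tolerance $\zeta$ is $\Theta(\zeta+\sqrt{\zeta h})$. Thus an ambiguous label certifies a larger ball than a confident one. □

*Remark.* The radius of [14, Eq. 3] decreases with curvature because it controls a different quantity, the loss variation of one trained model. That quantity alone does not control the gap. For an all-zero network and a uniform annotated label, both of its coefficients vanish and the radius is infinite. Corollary 4 of [14] thus needs radii computed from constants that also bound the fully trained model, as its proof assumes. We do not use that corollary.

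## 5 Adaptive Sample Selection

By Theorem 3, it suffices to make $F(S)$ small with few samples.

**Optimistic weights.** Given the annotated set $S$, let
$$W(x)=\Phi(\eta(s_x),d(x,S))\,/\,d(x,S)^2,$$
with $W(x)=0$ if $d(x,S)=0$. By Lemma 1(a), the local cost falls at most quadratically as annotations approach $x$. Hence $W(x)\,d(x,T)^2$ is, up to a constant, a lower bound on the cost of $x$ under any $T\supseteq S$. BRINE extends a batch only while even this estimate exceeds a fixed fraction of the target.

**Density nets.** Let $R_\ell(x)$ be the radius of the smallest closed $d$-ball around $x$ with at least $2^\ell$ samples. Set $R_\ell(x)=\sqrt2$ if $2^\ell>n$. For $0\le\ell\le\log_2n$, build a set $N_\ell$ by scanning $D$ in nondecreasing order of $R_\ell$. Keep $y$ unless an already kept sample is within distance $4R_\ell(y)$ of it.

A *candidate* is a pair $(y,\ell)$ with $y\in N_\ell$. For a tentative set $T$, its score is
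$$\mathrm{score}(y,\ell)=2^\ell\,W(y)\,\min\{R_{\ell+1}(y),d(y,T)\}^2.$$

**Algorithm 1: BRINE.**

1. Build the nets. Annotate one arbitrary sample, which forms $S$.
2. **While** $F(S)>\epsilon/6$:
   - (a) Compute $W$ from $S$ and set $T\leftarrow S$.
   - (b) **While** $\frac1n\sum_xW(x)\,d(x,T)^2>\epsilon/1000$, take a candidate $(y,\ell)$ of maximum score and add $y$ to $T$.
   - (c) Annotate $T\setminus S$ in one round and set $S\leftarrow T$.
3. **Return** the labeling $x\mapsto q(\eta(s_x),d(x,S))$.

**Properties.** The algorithm is given neither $\gamma$ nor the optimum. Slack is needed only for the comparison with $\mathrm{OPT}$.

**Theorem 4:** *BRINE is sound. There are absolute constants $K,c_1>0$ such that, whenever $\eta$ has slack $\gamma$, it annotates at most $K\cdot\mathrm{OPT}(c_1\gamma^2\zeta)$ samples over all rounds together.* □

**Proof sketch:** Each candidate has a true value, which depends on $\eta$ but not on the round. Let $k$ be the size of the optimal certificate. We show that every selected candidate has value $\Omega(n\epsilon/k)$, and that only $O(k)$ candidates have such a value (Appendix C). □

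**Theorem 5:** *For every $\eta\in\mathcal L$, BRINE takes at most $\log_2\log_2(1/\zeta)+3\log_2C+11$ rounds.* □

**Proof sketch:** Each round takes the square root of the ratio between the current cost and $\Theta(C\epsilon)$. Once this ratio is constant, $O(\log C)$ further rounds remove the factor $C$ (Appendix D). □

**Complexity.** Given the distances, the nets take $O(n^2\log n)$ operations and each selection takes $O(n\log n)$. Both $M$ and $t$ are found by a threshold search over the sorted label.

## 6 Lower Bounds

We now show that both terms of Theorem 5 are necessary, as is the slack in Theorem 4.

**Theorem 6:** *There is an absolute constant $\zeta_0>0$ such that for every $B\ge1$ there are $c_B,K_B>0$ with the following property. Let $C\ge2$ and $\zeta\le\zeta_0$, and let $g:\mathbb N\to\mathbb N$ be nondecreasing. Suppose a sound deterministic algorithm annotates at most $g(\mathrm{OPT}(\zeta/B))$ samples on every instance with slack $1/2$. Then on some dataset with constant $\eta$ it takes at least*
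$$\log_2\log_2(1/\zeta)+c_B\log_2C-K_B$$
*rounds. The size and dimension of this dataset depend on $g,B,C$ and $\zeta$.* □

BRINE meets the hypothesis with linear $g$ and constant $B$. Theorems 5 and 6 therefore match, including the coefficient of the first term.

**Proof sketch:** The samples are the leaves of a rapidly branching tree. After each round, the answers are consistent with an instance that needs only the next level, so the algorithm cannot afford to skip it. On the upper levels, that instance is slightly farther from the boundary of the simplex. On the lower levels, it concentrates the residual probability on fewer classes. Each round excludes only a constant factor more classes, which gives the $\log C$ term (Appendix E). □

**Proposition 7:** *For every $B\ge1$ there is a tolerance $\zeta$ such that, for every $N$, some binary dataset has the following property. Every sound deterministic algorithm annotates at least $N$ samples for some $\eta\in\mathcal L$ with $\mathrm{OPT}(\zeta/B)\le2$.* □

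**Proof sketch:** Without slack, two well-placed annotations can nearly determine most labels. We hide this pair among $N$ identical-looking pairs (Appendix F). □

## 7 Conclusion

With soft annotations and slack in the Lipschitz bound, the best cross-entropy certificate is an explicit clustering cost up to constants. It can be approached deterministically in $\log_2\log_2(1/\zeta)+O(\log C)$ rounds, and this is optimal in the worst case. We have not optimized the constants or evaluated BRINE empirically.

It remains open (a) whether randomization reduces the $\log C$ term, (b) what the best dependence on $\gamma$ is, and (c) what the costs become when each annotation is a single noisy vote.

## A Proofs of Lemmas 1 and 2

The cases $r=0$ and $\theta=0$ are immediate, so assume both are positive. Call $v$ *feasible* if it satisfies the constraints defining $M$. We use three facts.

**(P1)** *$M$ and $t$ are nondecreasing in $r$, with $M(p,\theta r)\ge\theta M(p,r)$ and $t(p,\theta r)\ge\theta\,t(p,r)$.*

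For $M$, scale a feasible vector. For $t$, use $(\theta t-p)_+\le\theta(t-p)_+$.

**(P2)** *If $s=\|p-p'\|$, then $M(p',r)\le M(p,r+s)$ and $t(p',r)\le t(p,r+s)$.*

If $v$ is feasible for $(p',r)$, then $(v+p-p')_+$ is feasible for $(p,r+s)$. Its mass is at least $\|v\|_1$, since $p-p'$ sums to zero. For $t$, use $\|(t-p')_+\|\ge\|(t-p)_+\|-s$.

**(P3)** *We have $\max(M,u)\le r\sqrt C\le M+u$. If $r\le\sqrt2$, then $M\ge r/\sqrt2$.*

Cauchy–Schwarz gives $M\le r\sqrt C$. Let $\tau=r/\sqrt C$. Then $t\ge\tau$, so $u\le r\sqrt C$. The vector $\min(p,\tau)$ is feasible, so
$$r\sqrt C-M\le\|(\tau-p)_+\|_1\le\sqrt C\,(\tau/t)\,\|(t-p)_+\|=u.$$
Finally, $rp/\sqrt2$ is feasible when $r\le\sqrt2$.

**Proof of Lemma 1:** The function $M\ln(1+u/M)$ is nondecreasing in each argument and homogeneous of degree one.

(a) By (P1), $M(p,\theta r)\in[\theta M,M]$ and $u(p,\theta r)\in[\theta^2u,\theta u]$.

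(b) By (P2) and (P1), $t(p,r+s)\le t(p',r+2s)\le(1+2s/r)\,t(p',r)$. As $r^2(1+2s/r)\le(r+s)^2$, we get $u(p',r)\le u(p,r+s)$. The same inequality for $M$ is (P2).

(c) By (P3), $M(p,\theta r)\le\theta r\sqrt C\le\sqrt{2C}\,\theta M$. Together with $u(p,\theta r)\le\theta u$, this gives the first claim. The second follows from $u/M\le\sqrt{2C}$ and $1+\sqrt{2C}\le C^2$. □

Let $f(y,b)=y\ln(y/b)-y+b$. The inequality $\ln z\le z-1$ and the concavity of $\ln$ give, for $\delta\ge0$,
$$(\sqrt y-\sqrt b)^2\le f(y,b)\le\frac{(y-b)^2}b,\qquad f(b+\delta,b)=\int_0^\delta\ln\Big(1+\frac sb\Big)ds\ge\frac\delta2\ln\Big(1+\frac\delta b\Big).\tag{1}$$
For distributions $p'$ and $q$, we have $\mathrm{KL}(p'\|q)=\sum_if(p'_i,q_i)$.

**Proof of Lemma 2:** Let $\tilde q$ be the unnormalized prediction and $Z$ its sum. Since $\ln Z\le Z-1$, the divergence is at most $\sum_if(p'_i,\tilde q_i)$.

*Case $u\le M$.* Here $\tilde q=p+(t-p)_+\ge t$ and $\|p'-\tilde q\|\le2r$. By (1) the sum is at most $4u$. Concavity gives $\Phi\ge u\ln2$, so $4u\le6\Phi$.

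*Case $u>M$.* The sum equals $M+\sum_ip'_i\ln(p'_i/\tilde q_i)$. Let $w=(p'-p)_+$ and $m=\|w\|_1$. Then $m=\|(p-p')_+\|_1\le M$, because $(p-p')_+$ is feasible.

Terms with $w_i=0$ are nonpositive. By the log-sum inequality, every other term is at most $w_i\ln(Cw_i/M)$. By Jensen's inequality and (P3), these total at most
$$m\ln\frac{Cr^2}{mM}=2m\ln\frac{r\sqrt C}M+m\ln\frac Mm\le2\Phi+M.$$
The divergence is thus at most $2\Phi+2M\le6\Phi$, since $\Phi\ge M\ln2$. □

**Notation for the remaining proofs.** Let $\psi(x,r)=\Phi(\eta(x),r)$ and $G(S)=\frac1n\sum_x\psi(x,d(x,S))$. By Lemma 1(a,b), for $L\ge1$,
$$r+d(x,y)\le Lr'\quad\Longrightarrow\quad\psi(x,r)\le L^2\psi(y,r').\tag{2}$$
In particular, corresponding terms of $F(S)$ and $G(S)$ are within a factor 4 of each other.

## B Proof of Theorem 3

Every $\eta'\in\mathcal L$ that agrees with $\eta$ on $S$ has $\|\eta'(x)-\eta(s_x)\|\le d(x,S)$. Lemma 2 therefore gives the upper bound. It remains to show $V(S)\gtrsim\gamma^2G(S)$.

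**(1) Types.** Consider the samples with $r_x:=d(x,S)>0$. Let $M_x$ and $t_x$ be the values of $M$ and $t$ at $(\eta(x),r_x)$. The *type* $(r_0,M_0,t_0)$ of $x$ is obtained by rounding $(r_x,M_x,t_x)$ down to integer powers of two.

Suppose $d(x,y)\le r_x/4$. Then $r_y/r_x\in[3/4,5/4]$. By (P2) and (P1), $M_y\le\frac32M_x$ and $M_x\le\frac53M_y$, and likewise for $t$. So corresponding exponents in the two types differ by at most one.

Split the samples into eight families by the parities of their three exponents. Two samples of different types in the same family then satisfy
$$d(x,y)>\max(r_x,r_y)/4.\tag{3}$$

**(2) A perturbation for each type.** Fix a type, and let $p,p'$ range over the labels of its samples. Put
$$h=2r_0^2/M_0,\qquad\kappa=M_0/h=M_0^2/(2r_0^2),\qquad k=\lceil\kappa\rceil.$$
By (P3), $\kappa\ge1/16$, so $\kappa\le k\le16\kappa$. Let $m(p)=\sum_i\min(p_i,h)$. We claim that
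$$M_0/2\le m(p)\le8M_0.\tag{4}$$

Let $p=\eta(x)$. For the lower bound, apply $\min(v_i,h)\ge v_i-v_i^2/(4h)$ to a vector $v$ attaining $M_x$. This gives $m(p)\ge M_x-r_x^2/(4h)\ge M_0/2$.

For the upper bound, let $v=\min(p,h)$, so that $\|v\|^2\le h\,m(p)$. If $\|v\|\le r_x$, then $m(p)\le M_x$. Otherwise $r_xv/\|v\|$ is feasible, which gives $m(p)\le hM_x^2/r_x^2\le8M_0$.

Define the distribution $\bar v(p)=\min(p,h)/m(p)$. By (4), $\|\bar v\|^2\le\max_i\bar v_i\le2/\kappa$, and at most $8\kappa$ coordinates of $p$ exceed $h$. Since $m(p)=1-\sum_i(p_i-h)_+$, it follows that $|m(p)-m(p')|\le4\sqrt\kappa\,\|p-p'\|$. Hence
$$\|\bar v(p)-\bar v(p')\|\le\frac{\|p-p'\|+\|\bar v(p')\|\,|m(p)-m(p')|}{m(p)}\le\frac{14\|p-p'\|}{M_0}.$$

Next define a random vector $z(p)\ge0$, using the same random choice for all labels of the type.

- *Sparse type, $C\ge16k$.* Let $z=h\mathbf 1_I$, where $I$ is a uniformly random set of $k$ classes.
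- *Dense type, $C<16k$.* Let $w(p)$ be the projection of $(2t_0-p)_+$ onto the Euclidean ball of radius $r_0$ at the origin. Let $z_i=\xi_iw_i(p)$ for independent fair bits $\xi_i$.

In the dense case, $2t_0>t_x$ implies $\|w\|=r_0$. Moreover, $w\le(2t_0-p)_+$, and $w$ is 1-Lipschitz in $p$.

We have $h\sqrt\kappa=\sqrt2\,r_0$ and $M_0=\sqrt{2\kappa}\,r_0$, and dense types have $C<256\kappa$. In both cases, therefore, $\|z\|\lesssim r_0$ and $\|z\|_1\lesssim M_0$. The map $z$ is 1-Lipschitz, and $\|z\|_1$ is $O(\sqrt\kappa)$-Lipschitz. Set
$$U(p)=z(p)-\|z(p)\|_1\,\bar v(p).$$
Its coordinates sum to zero. The bounds above give an absolute constant $K_0\ge1$ such that, for every random choice,
$$\|U(p)\|\le K_0r_0,\qquad\|U(p)-U(p')\|\le K_0\|p-p'\|,\qquad U_i(p)\ge-K_0p_i.\tag{5}$$
Let $a=\gamma/(8K_0)$ and $Y=p+aU(p)$. Then $Y\in\Delta$.

**(3) The cost of the perturbation.** We show that, for $p=\eta(x)$ and every $q\in\Delta$,
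$$\mathbb E\,\mathrm{KL}(Y\|q)\gtrsim a^2\psi(x,r_x).\tag{6}$$
The terms $f(Y_i,q_i)$ are nonnegative, so we may discard any of them.

*Sparse type.* Let $\pi=k/C\le1/16$. Call $i$ *low* if $p_i\le16M_0/C$. This threshold is at most $16\pi h\le h$, so (4) shows that at least $C/2$ coordinates are low.

For low $i$, we have $Y_i=b_i+ah\mathbf 1[i\in I]$ with a nonrandom $b_i\le p_i$. Thus $\mathbb EY_i\le17\pi h$. The function $\mathbb Ef(Y_i,\cdot)$ is minimized at $\mathbb EY_i$. With probability $\pi$, the variable $Y_i$ exceeds this mean by at least $ah/2$. By (1),
$$\mathbb Ef(Y_i,q_i)\ge\frac{\pi ah}4\ln\Big(1+\frac a{34\pi}\Big).$$
Sum over the low coordinates and use $\ln(1+\theta y)\ge\theta\ln(1+y)$ for $\theta\in[0,1]$. The result is $\gtrsim a^2M_0\ln(1+C/\kappa)$.

By (P3), at $(p,r_x)$ we have $u/M\le\sqrt{2C/\kappa}\le C/\kappa$. So $\psi(x,r_x)\le2M_0\ln(1+C/\kappa)$, which proves (6).

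*Dense type.* Discard one coordinate with the largest $p_i$. It has the smallest $w_i$ and the largest $\bar v_i$. The remaining coordinates therefore have $\sum w_i^2\ge r_0^2/2$ and $\bar v_i\le1/2$.

For such a coordinate with $w_i>0$, we have $0\le Y_i\le p_i+w_i\le2t_0$. Also, $Y_i$ is affine in the independent bits, and the coefficient of $\xi_i$ is $aw_i(1-\bar v_i)$. Hence $\mathrm{Var}\,Y_i\ge a^2w_i^2/16$. By (1),
$$\mathbb Ef(Y_i,q_i)\ge\mathrm{Var}\sqrt{Y_i}\ge\frac{\mathrm{Var}\,Y_i}{8t_0}.$$
The sum is at least $a^2r_0^2/(256t_0)$. Since $\psi(x,r_x)\le r_x^2/t_x\le4r_0^2/t_0$, this proves (6).

**(4) Gluing.** Choose a family $A$ that carries at least one eighth of $G(S)$. For $x\in A$, put $\beta(x)=U(\eta(x))$, using the perturbation of its type. Put $\beta=0$ on $S$.

We have $\|\beta(x)-\beta(y)\|\le8K_0\,d(x,y)$ on $A\cup S$. For equal types this follows from the second bound in (5). For different types it follows from the first bound and (3). For $x\in A$ and $y\in S$ it follows from the first bound and $r_x\le d(x,y)$. By the slack assumption, $\eta+a\beta:A\cup S\to\Delta$ is $\lambda$-Lipschitz.

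Kirszbraun's theorem [9] states that a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant. Extend $\eta+a\beta$ to $D$ and project onto $\Delta$. This gives a random $\eta'\in\mathcal L$ that agrees with $\eta$ on $S$. By (6), every labeling $q$ has $\mathbb E\,\mathrm{gap}(q,\eta')\gtrsim\gamma^2G(S)$. □

## C Proof of Theorem 4

**(1) Nets.** For $y\in N_\ell$, let $\mathbb B_\ell(y)$ be the closed ball of radius $R_\ell(y)$ around $y$. The nets have three properties.

- (N1) Every $x$ is within distance $4R_\ell(x)$ of $N_\ell$.
- (N2) The balls $\mathbb B_\ell(y)$, for $y\in N_\ell$, are disjoint.
- (N3) If $y\in N_\ell$ and $z\in\mathbb B_\ell(y)$, then $R_{\ell+1}(y)\le3R_{\ell+1}(z)$.

The first two follow directly from the scan. For (N3), suppose $R_\ell(z)<R_\ell(y)/2$. Then $z$ was scanned before $y$. By that time some kept sample lay within $4R_\ell(z)$ of $z$, and hence within $3R_\ell(y)$ of $y$. This contradicts $y\in N_\ell$. So $R_\ell(y)\le2R_\ell(z)$, and $R_{\ell+1}(y)\le R_{\ell+1}(z)+R_\ell(y)\le3R_{\ell+1}(z)$.

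**(2) Weights.** In every round, the weights have two properties.

- (W1) If $r\le d(x,S)$, then $W(x)r^2\le4\psi(x,r)$.
- (W2) If $d(o,S)>0$ and $d(x,o)\le d(o,S)/2$, then $W(x)\asymp W(o)$.

Indeed, $W(x)$ is within a factor 4 of $\psi(x,d(x,S))/d(x,S)^2$. Now (W1) follows from Lemma 1(a). For (W2), note that $d(x,S)/d(o,S)\in[1/2,3/2]$ and apply (2) in both directions.

**(3) A comparison set.** Fix any nonempty $O\subseteq D$ and let $k=|O|$. Partition $D$ into clusters $X_o$ by nearest sample $o\in O$, and put $e_x=d(x,O)$. Let $m_o$ be the $\lceil|X_o|/2\rceil$-th smallest $e_x$ in $X_o$. Then
$$\sum_o\sum_{x\in X_o}\psi(x,e_x+12m_o)\lesssim nG(O).\tag{7}$$
To see this, (2) bounds each term by $14^2(\psi(o,e_x)+\psi(o,m_o))$. At least half of the cluster has $e_x\ge m_o$, so $|X_o|\,\psi(o,m_o)\le2\sum_{x\in X_o}\psi(o,e_x)$. Finally, $\psi(o,e_x)\le4\psi(x,e_x)$ by (2).

**Lemma 8:** *There is an absolute constant $K_1$ such that, at any point of step 2(b), the maximum score $\sigma$ satisfies*
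$$\sum_xW(x)\,d(x,T)^2\le K_1\big(nG(O)+k\sigma\big).$$

**Proof:** Fix $o\in O$ and let $\delta=d(o,T)\le d(o,S)$. If $\delta\le12m_o$, then by (W1) each $x\in X_o$ contributes at most $4\psi(x,e_x+12m_o)$. These contributions are covered by (7).

Suppose $\delta>12m_o$. A sample with $e_x>\delta/2$ has $d(x,T)\le3e_x$ and contributes at most $36\psi(x,e_x)$. By (W2), every other sample contributes $\lesssim W(o)\delta^2$. It thus suffices to show $\sigma\gtrsim|X_o|W(o)\delta^2$.

Let $\ell$ be largest with $2^\ell\le\lceil|X_o|/2\rceil$. Then $2^\ell\ge|X_o|/4$ and $R_\ell(o)\le m_o$. By (N1), some $y_\ell\in N_\ell$ is within $\delta/3$ of $o$. For $i=\ell,\ell+1,\dots$, as long as
$$R_{i+1}(y_i)\le2^{-(i-\ell)/2}\delta/100,$$
choose $y_{i+1}\in N_{i+1}$ within $4R_{i+1}(y_i)$ of $y_i$. The process stops by the top level, where $R_{i+1}=\sqrt2\ge\delta$. Its last sample $y_i$ satisfies
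$$d(y_i,o)\le\frac\delta3+\frac{4\delta}{100\,(1-2^{-1/2})}<\frac\delta2.$$
So $d(y_i,T)\ge\delta/2$, and $W(y_i)\asymp W(o)$ by (W2). As the process stopped at $i$,
$$\mathrm{score}(y_i,i)\ge2^iW(y_i)\,2^{-(i-\ell)}\delta^2/10^4\gtrsim|X_o|W(o)\delta^2.\qquad\square$$

Define the *value* of a candidate $(y,\ell)$ as $2^\ell\psi(y,R_{\ell+1}(y))$. It does not depend on the round. By (W1), it is always at least a quarter of the candidate's score.

**Lemma 9:** *There is an absolute constant $K_2$ such that, for every $\tau>0$, at most $8k+K_2\,nG(O)/\tau$ candidates have value at least $\tau$.*

**Proof:** Let each such candidate $(y,\ell)$ charge $\tau/2^\ell$ to every sample of $\mathbb B_\ell(y)$. It charges at least $\tau$ in total.

By (N2), a sample $z\in X_o$ is charged at most once per level. Its total is therefore at most $2\tau/2^\ell$, where $(y,\ell)$ is the candidate of lowest level that charges it.

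If $2^{\ell+1}>\lceil|X_o|/2\rceil$, this total is at most $8\tau/|X_o|$. Otherwise $R_{\ell+1}(z)\le e_z+m_o$. By (N3), $R_{\ell+1}(y)+d(y,z)\le6R_{\ell+1}(z)$, so (2) gives
$$\tau/2^\ell\le\psi(y,R_{\ell+1}(y))\le36\,\psi(z,e_z+m_o).$$
By (7), all charges sum to at most $8k\tau+O(nG(O))$. □

**(4) Soundness and cost.** Taking $O=D$ in Lemma 8 shows that every selected candidate has positive score. It therefore adds a new sample to $T$. Each round makes at least one selection, since the average in step 2(b) starts at $F(S)>\epsilon/6$. Thus BRINE terminates, and it is sound by Theorem 3.

Now let $O$ attain $\mathrm{OPT}(c_1\gamma^2\zeta)$. By Theorem 3, $G(O)\le4F(O)\le4c_1\epsilon/c$. Choose $c_1\le1$ so small that $K_1G(O)\le\epsilon/2000$.

By Lemma 8, every selected candidate has score at least $n\epsilon/(2000K_1k)$. Its value is then at least $\tau=n\epsilon/(8000K_1k)$. Since $nG(O)/\tau\le4k$, Lemma 9 bounds the selections of all rounds by $(8+4K_2)k$. Step 1 adds one more annotation. □

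## D Proof of Theorem 5

Let $S_j$ be the annotated set after $j$ iterations of step 2. Write $\psi_j(x)=\psi(x,d(x,S_j))$ and $G_j=G(S_j)$. Let $\theta_j(x)=d(x,S_j)/d(x,S_{j-1})$, with $0/0=0$. With $\epsilon_0=\epsilon/250$, the exit condition of step 2(b) implies
$$\frac1n\sum_x\psi_{j-1}(x)\,\theta_j(x)^2\le\epsilon_0.\tag{8}$$
We may assume that the algorithm performs all iterations considered below, as otherwise it stops sooner.

**(1) Square-root phase.** Lemma 1(c) gives $\psi_j\le\sqrt{2C}\,\theta_j\psi_{j-1}$. By Cauchy–Schwarz and (8), $G_j\le\sqrt{2C\epsilon_0G_{j-1}}$. So each iteration reduces $G_j/(2C\epsilon_0)$ to at most its square root.

As $G_0\le2\ln C$, this ratio starts at no more than $125/\zeta$. For $J=\lceil\log_2\log_2(125/\zeta)\rceil$ we obtain $G_J\le4C\epsilon_0$.

**(2) Halving phase.** Consider the next $L=\lceil3\log_2C\rceil+5$ iterations, and fix $x$.

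If $\theta_j(x)\le1/2$ in at least half of them, then one application of Lemma 1(c) gives
$$\psi_{J+L}(x)\le\sqrt{2C}\,2^{-L/2}\psi_J(x).$$
Otherwise, more than half of them satisfy $\psi_{J+L}(x)\le\psi_{j-1}(x)\le4\psi_{j-1}(x)\theta_j(x)^2$. In that case,
$$\psi_{J+L}(x)\le\frac8L\sum_{j=J+1}^{J+L}\psi_{j-1}(x)\,\theta_j(x)^2.$$
Add the two bounds, average over $x$, and use (8):
$$G_{J+L}\le\sqrt{2C}\,2^{-L/2}\cdot4C\epsilon_0+8\epsilon_0\le9\epsilon_0.$$
Hence $F(S_{J+L})\le36\epsilon_0<\epsilon/6$, and BRINE stops. It has used $1+J+L$ rounds. The stated bound follows from $\log_2(125/\zeta)\le8\log_2(1/\zeta)$. □

## E Proof of Theorem 6

Take $\lambda=1$, and let $c$ be the constant of Theorem 3. Put $\zeta_0=c/50$, $\mu=25\zeta/c\le1/2$ and $A=\lceil1200B/c\rceil$. Let $\mathrm{unif}_m$ be the uniform distribution on the first $m$ classes, and let
$$p^*=(1-\mu)\,\mathrm{unif}_1+\mu\,\mathrm{unif}_C.$$

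**(1) Scales and labels.** We construct scales $1\ge\delta_0>\dots>\delta_L>0$ and labels $p^{(j)}$, for $0\le j<L$, such that
$$\|p^{(j)}-p^*\|\le\frac{\delta_j}2,\qquad\Phi(p^{(j)},\delta_{j+1})\le\frac{4\mu\ln C}A,\qquad\Phi(p^*,\delta_L)\ge\frac{\mu\ln C}{12}.\tag{9}$$

*Upper levels.* Let $b=\mu/(AC)$ and $J=\lfloor\log_2(\ln(1/b)/\ln(AC))\rfloor$. This is the largest $j\ge0$ with $b^{1-2^{-j}}\ge\mu$. Set $\delta_j=b^{1-2^{-j}}$ for $j<J$, and $\delta_J=\mu$. For $j<J$ we have $\delta_{j+1}^2\le b\,\delta_j$, and we set
$$p^{(j)}=(1-\delta_j/2)\,p^*+(\delta_j/2)\,\mathrm{unif}_C.$$
The first bound in (9) holds because $\|p^*-\mathrm{unif}_C\|\le1$. All coordinates of $p^{(j)}$ are at least $\delta_j/(2C)$, and so is its water level. Hence $\Phi(p^{(j)},\delta_{j+1})\le2C\delta_{j+1}^2/\delta_j\le2\mu/A$, which gives the second bound.

*Lower levels.* Let $I=\lfloor\ln C/(4\ln A)\rfloor$ and $L=J+I$. Set $\delta_{J+i}=\mu A^{-i}$ for $0\le i\le I$. For $i<I$, put $m=4A^{2i}\le C$ and
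$$p^{(J+i)}=(1-\mu)\,\mathrm{unif}_1+\mu\,\mathrm{unif}_m.$$
Its distance from $p^*$ is at most $\mu/\sqrt m=\delta_{J+i}/2$. It is supported on $m$ classes, so its movable mass at radius $\delta_{J+i+1}$ is at most $\sqrt m\,\delta_{J+i+1}=2\mu/A$. Lemma 1(c) gives the second bound.

*Last level.* We have $\delta_L\ge r:=\mu C^{-1/4}$. At $(p^*,r)$, the vector $\mu\,\mathrm{unif}_C$ is feasible, so $M\ge\mu$. Since $C-1$ coordinates of $p^*$ equal $\mu/C$, we have $t\le\mu/C+r/\sqrt{C-1}\le3r/\sqrt C$. Thus $u\ge\mu C^{1/4}/3$, and
$$\Phi(p^*,\delta_L)\ge\mu\ln(1+C^{1/4}/3)\ge\frac{\mu\ln C}{12}.$$

The number of levels satisfies
$$L\ge\log_2\log_2(1/\mu)-\log_2\log_2(AC)+\frac{\ln C}{4\ln A}-2\ge\log_2\log_2(1/\zeta)+\frac{\ln C}{8\ln A}-K_B,$$
where $K_B$ depends only on $B$.

**(2) The dataset.** Let $\beta=\zeta/(24B)$. Take a rooted tree of depth $L+1$ in which all nodes of equal depth have the same number of children. Choose the number $n_j$ of nodes at depth $j$ so that $n_1=2$ and $g(n_j)\le\beta n_{j+1}$ for $1\le j\le L$. The samples are the leaves.

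Put $\delta_{L+1}=0$. Give each node at depth $j\ge1$ its own coordinate vector, of length $\sqrt{(\delta_{j-1}^2-\delta_j^2)/2}$. Embed a leaf as the sum of the vectors on its path. Two leaves whose lowest common ancestor has depth $j$ are then at distance exactly $\delta_j$.

**(3) No level can be skipped.** Run the algorithm on $\eta\equiv p^*$, and let $S_j$ be the annotated set after $j$ rounds. We show by induction that $|S_j|\le\beta n_{j+1}$ for $j\le L$. This holds for $S_0=\emptyset$.

Assume it for some $j<L$. Define $\eta_j$ to be $p^*$ on each subtree rooted at depth $j+1$ that meets $S_j$, and $p^{(j)}$ on the others. Leaves in different such subtrees are at distance at least $\delta_j$. By (9), $\eta_j$ has slack $1/2$.

Choose a set $O$ with one leaf from each of these $n_{j+1}$ subtrees. Every sample is within $\delta_{j+1}$ of the chosen leaf in its own subtree. At most a $\beta$ fraction of the samples lie in subtrees that meet $S_j$. By Theorem 3, (9) and Lemma 1(c), under $\eta_j$,
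$$V(O)\le6\Big(\frac{4\mu\ln C}A+2\beta\ln C\Big)\le\frac\epsilon B.$$
So $\mathrm{OPT}(\zeta/B)\le n_{j+1}$ for $\eta_j$. The first $j$ rounds return the same answers under $\eta_j$ as under $\eta$. Hence the algorithm also requests $S_{j+1}$ under $\eta_j$, and $|S_{j+1}|\le g(n_{j+1})\le\beta n_{j+2}$.

After $L$ rounds, at least half of the samples are therefore unannotated, and these are at distance at least $\delta_L$ from $S_L$. The constant map has slack 1, so Theorem 3 and (9) give
$$V(S_L)\ge\frac{c\mu\ln C}{24}>\epsilon.$$
If $S_L$ is empty, then $V(S_L)=\ln C>\epsilon$ directly. A sound algorithm thus needs more than $L$ rounds. □

## F Proof of Proposition 7

Take $\lambda=1$ and $C=2$. Let $\delta\le1/2$ be small depending on $B$, and define $\zeta$ by $\epsilon=3B\delta^4$.

Choose orthonormal vectors $b_1,\dots,b_{n'},z_1,\dots,z_N$. The dataset consists of the *bulk* samples $\delta b_j$ and the *probes* $\pm z_i/2$. Take $n'\ge4N$ so large that the probes form at most a $\delta^4$ fraction of the dataset.

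Let $p=(1/2,1/2)$ and $v=(1,-1)/\sqrt2$. Define $\eta_i(\pm z_i/2)=p\pm v/2$, and $\eta_i=p$ elsewhere. These two probes are at distance 1 from each other and at least $1/2$ from all other samples. So $\eta_i\in\mathcal L$.

Suppose these two probes are annotated. A consistent label $p+sv$ at a bulk sample satisfies $|s\pm1/2|\le\sqrt{1/4+\delta^2}$ for both signs, so $|s|\le\delta^2$. Predicting $p$ costs at most $2\delta^4$ on the bulk and at most $\ln2$ on the probes. The gap is at most $3\delta^4$, and hence $\mathrm{OPT}(\zeta/B)\le2$ for every $\eta_i$.

Now run the algorithm on $\eta\equiv p$. Any set $S$ of at most $N$ samples leaves half of the dataset at distance at least $\delta$ from it. By Theorem 3 and Example 1, $V(S)\gtrsim\delta^2$, which exceeds $\epsilon$ for small $\delta$. So the algorithm makes more than $N$ requests.

Its first $N-1$ requests miss both probes of some index $i$. It therefore makes the same first $N$ requests on $\eta_i$. □
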